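\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sb}{\mathbf{S}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{Sharp limits on the expressivity of\\ noncontextual learning models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An inductive bias is useful only if the models that encode it remain rich enough to describe the data. Bowles, Wright, Farkas, Killoran and Schuld showed that noncontextual models can fail this test: for three binary tasks with a zero-sum bias, their behaviours cannot enclose a copy of the allowed hexagon scaled by more than $2/3$. In this work we give sharp limits for an arbitrary number $m$ of tasks. We show that the optimal scale is $1/(m-1)$, hence $1/2$ for the hexagon, and that the resulting condition is necessary and sufficient for models that treat the tasks symmetrically. Our central result bounds the volume enclosed by the behaviours of a noncontextual model, whatever their shape. For odd $m$ the volume is at most $m^{m/2}/(m-1)!$, with equality exactly for simplices built from conference matrices, so the bound is attained for every odd prime power. The largest fraction of the allowed behaviours that can be enclosed is one half for $m=3$, and $((e+o(1))/(2\sqrt m))^m$ as $m\to\infty$. Finally, we find the best accuracy and log loss of noncontextual models on a simple $m$-player zero-sum game. Both improve on a coin toss by a term of order $\sqrt{\log m/m}$, whose leading constant we determine.
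\end{abstract}

\section{Introduction}

Choosing a model class involves a compromise. Structure that is known to be present in the data should be built into the models, yet every such restriction risks excluding the distribution that one hopes to learn. To judge whether a nonclassical feature of a model matters for learning, it is therefore natural to ask how much expressivity is lost when that feature is forbidden.

Bowles et al.\ \cite{bowles} posed this question for generalised contextuality \cite{spekkens}. They defined contextuality for multi-task models, and observed that a conserved quantity in the labels acts as an operational equivalence. Their main theorem concerns three binary tasks whose expected labels sum to zero. The predictions of such a model lie in a hexagon, and the theorem says that the model is contextual once their convex hull contains a concentric copy of the hexagon at a scale above $2/3$. This excludes one shape for one number of tasks. It does not say how large a set of predictions a noncontextual model can have, or how well the best such model can perform.

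A good deal is known about testing a \emph{given} set of statistics. Noncontextuality is equivalent to the existence of a simplex embedding \cite{schmid,shahandeh,gitton}, which for finite data can be decided by a linear program \cite{selby}. The inequality used in \cite{bowles} goes back to the scenario of Mazurek et al.\ \cite{mazurek}. An exact noncontextual boundary for a one-parameter family of statistics in that scenario appears in recent work of Kim \cite{kim}. Expressivity poses a different problem, since one must optimise over \emph{all} noncontextual sets of predictions, and the operational equivalences change with the set. We are not aware of an earlier sharp solution to a problem of this kind in the framework of \cite{bowles}.

After recalling the framework (Section \ref{sec:framework}), our first task will be to find the largest volume that a noncontextual model can enclose (Section \ref{sec:limits}). We obtain the exact value and all extremal sets when $m$ is an odd prime power, and the value up to a factor $e^{o(m)}$ for every $m$. The proof adapts Ball's use of the Brascamp--Lieb inequality for volume ratios \cite{ball}, together with a change of coordinates due to Lewis \cite{lewis} and Barthe's treatment of equality \cite{barthe}. In the same section we replace the constant $2/3$ by the optimal $1/(m-1)$ and prove a converse. This part is an application of trace duality and symmetrisation for maps between cones, for which we follow the ideas in \cite[Sections 2 and 3]{aubrun}.

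Our second task will be to measure the cost of noncontextuality in learning (Section \ref{sec:learning}). On any zero-sum data that treats the tasks symmetrically, we show that noncontextual models approach the performance of a coin toss as $m$ grows, and we give a game for which our rates are exact to leading order. Vanishing noncontextual advantages are familiar from oblivious communication tasks \cite{pom,karmakar}. In those tasks the preparation equivalences are prescribed by the rules, whereas a learner is free to choose its predictions so as to avoid any particular equivalence. In Section \ref{sec:beyond} we treat models without the bias and models with larger label sets, and in Section \ref{sec:outlook} we discuss what remains open.

\section{Contextuality of multi-task models}\label{sec:framework}

In this section we recall the definitions of \cite{bowles}. Throughout, $|\cdot|$ is the Euclidean norm, $z^{(k)}$ is the $k$th entry of a vector $z$, $\one$ is the all-ones vector, $J=\one\one^T$, and logarithms are natural.

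\subsection{Preparations, effects and operational equivalences}

A \emph{multi-task model} is a collection of conditional distributions $\mathcal P^1(y|x),\dots,\mathcal P^m(y|x)$, with labels $y=\pm1$ and inputs $x$ in some domain $D$. Each input defines a \emph{preparation} $\Sb_x$. The \emph{effects} are the events $\Eb^k_y$ that task $k$ returns the label $y$, together with the trivial effect $\Omega$ and the null effect $\emptyset$. Their probabilities are
\[
P(\Eb^k_y|\Sb_x)=\mathcal P^k(y|x),\qquad P(\Omega|\Sb_x)=1,\qquad P(\emptyset|\Sb_x)=0 .
\]
Finite convex mixtures of preparations or of effects are called \emph{densities}, and $P$ is extended to them linearly. Two preparation densities are \emph{operationally equivalent} if they give each effect the same probability. Two effect densities are operationally equivalent if each preparation gives them the same probability.

\subsection{Noncontextual models}

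An \emph{ontological model} assigns to each preparation a probability distribution $\mu_{\Sb}$ on a space $\Lambda$, and to each effect a measurable response function $\xi_{\Eb}:\Lambda\to[0,1]$, with $\xi_\Omega=1$ and $\xi_\emptyset=0$, such that
\[
P(\Eb|\Sb)=\int_\Lambda \xi_{\Eb}\,\mathrm d\mu_{\Sb}.
\]
Densities are represented by the corresponding mixtures.

\begin{definition}[Noncontextual multi-task model \cite{bowles}]\label{def:nc}
A multi-task model is noncontextual if it has an ontological model in which equivalent preparation densities have the same distribution and equivalent effect densities have the same response function. Otherwise it is contextual.
\end{definition}

\section{Inductive bias and sharp limits of expressivity}\label{sec:limits}

\subsection{Summary of main result}

We describe the predictions for an input $x$ by the \emph{behaviour} $z_x\in[-1,1]^m$, whose entries are the expected labels $z_x^{(k)}=2\mathcal P^k(+1|x)-1$. We write
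\[
V=\{z_x : x\in D\},\qquad K=\overline{\conv V}.
\]
Every nonempty subset of the cube is the set $V$ of some model. A model \emph{encodes the zero-sum bias} if
\begin{equation}\label{bias}
z_x^{(1)}+\dots+z_x^{(m)}=0\qquad\text{for all }x .
\end{equation}
Let $L\subset\R^m$ be the hyperplane defined by \eqref{bias}, and let $\Pi=I-J/m$ be the orthogonal projection onto it. The behaviours allowed by the bias form the polytope
\[
B_m=L\cap[-1,1]^m ,
\]
and we write $V_\eta=\eta B_m$. A vertex of $B_m$ has at most one entry different from $\pm1$. The vertices are therefore the vectors with $\lfloor m/2\rfloor$ entries $+1$, as many entries $-1$, and one zero entry if $m$ is odd. Volumes of subsets of $L$ are $(m-1)$-dimensional. For $m=3$, the sets $B_3$ and $V_\eta$ are the hexagons of \cite{bowles} in centred coordinates, and Theorem 4.1 of that work gives contextuality when $\conv V$ contains $V_\eta$ for some $\eta>2/3$.

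To describe the most expressive noncontextual models we need one more notion. A \emph{conference matrix} of order $m+1$ is a matrix $C$ with zero diagonal and entries $\pm1$ elsewhere, such that $CC^T=mI$. After changing the signs of rows and columns it has the form
\begin{equation}\label{core}
C=\begin{pmatrix}0&\one^T\\ \one&W\end{pmatrix},\qquad W\one=0,\qquad WW^T=mI-J,
\end{equation}
where the two conditions on $W$ are equivalent to $CC^T=mI$. We call the convex hull of the rows of $W$ a \emph{conference simplex}. It is a regular simplex whose $m$ vertices are vertices of $B_m$.

\begin{theorem}[Sharp limits for biased multi-task models]\label{thm:main}
Consider a model with $m\ge3$ tasks that encodes the bias \eqref{bias}.
\begin{enumerate}[(i)]
\item If the model is noncontextual, then
\begin{equation}\label{volbound}
\vol K\le \kappa_m\,\frac{m^{m/2}}{(m-1)!},
\end{equation}
where $\kappa_m=1$ for odd $m$ and $\kappa_m=(\frac{m}{m-1})^{(m-1)/2}<\sqrt e$ for even $m$.

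\item For odd $m$, the model is noncontextual and attains \eqref{volbound} if and only if $K$ is a conference simplex. Such simplices exist whenever $m$ is an odd prime power. As $m\to\infty$ through all integers, the supremum over noncontextual models that encode the bias satisfies
\begin{equation}\label{fraction}
\sup\frac{\vol K}{\vol B_m}=\left(\frac{e+o(1)}{2\sqrt m}\right)^m .
\end{equation}

\item If $\conv V$ contains $a+T(B_m)$ for some $a\in L$ and some linear map $T:L\to L$ with $\tr T>1$, then the model is contextual. In particular, it is contextual if $\conv V$ contains a translate of $V_\eta$ with $\eta>1/(m-1)$.

\item Suppose that $\vol K>0$. If $K$ is invariant under $z\mapsto-z$, or under a transitive group of permutations of the tasks, then the trace condition in (iii) is also necessary for contextuality. If $K$ is invariant under all permutations, then the model is contextual if and only if $\conv V$ contains $V_\eta$ for some $\eta>1/(m-1)$.
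\end{enumerate}
\end{theorem}

By (iv), a model with $K=V_{1/(m-1)}$ is noncontextual, so the constant in (iii) cannot be lowered. For three tasks the correct scale is thus $1/2$. Moreover, a noncontextual model with three tasks encloses \emph{at most half of the hexagon}, and exactly half only if $K$ is one of the two triangles on alternate vertices. The matrix $W$ is then, up to sign, the payoff matrix of ordinary rock, paper, scissors.

The accessible fraction falls quickly with $m$. We have $\vol B_m=2^{m-1}\sqrt m\,p_m$, where $p_m$ is the density at zero of a sum of $m$ independent uniform variables on $[-\frac12,\frac12]$. The values $p_3=\frac34$, $p_5=\frac{115}{192}$ and $p_7=\frac{5887}{11520}$ give the exact maximal fractions
\[
\tfrac12\quad(m=3),\qquad \tfrac5{46}\quad(m=5),\qquad \tfrac{49}{3364}\quad(m=7).
\]
The rest of this section proves Theorem \ref{thm:main}.

\subsection{Linking noncontextuality to the geometry of behaviours}

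We first express all the operational equivalences of a model in a single condition. The following lemma is the simplex-embedding criterion of \cite{schmid,shahandeh,gitton} in our coordinates. We include a proof, which passes to the vertices of the response polytope as in \cite{allnc,bowles}. The bias is not assumed here.

\begin{lemma}[Affine decomposition]\label{lem:decomp}
A multi-task model is noncontextual if and only if there are finitely many points $w_1,\dots,w_N$ in the polytope $R=\aff(V)\cap[-1,1]^m$, and affine functions $\nu_1,\dots,\nu_N$ on $\aff(V)$ that are nonnegative on $K$, such that
\begin{equation}\label{decomp}
\sum_i\nu_i(z)=1,\qquad \sum_i\nu_i(z)\,w_i=z\qquad\text{for all }z\in\aff(V).
\end{equation}
\end{lemma}

\begin{proof}
Take an ontological model as in Definition \ref{def:nc}. Suppose that $\sum_{\Eb}\alpha_{\Eb}P(\Eb|\Sb_x)=0$ for all $x$, with real coefficients $\alpha_{\Eb}$. We claim that $\sum_{\Eb}\alpha_{\Eb}\xi_{\Eb}=0$. The coefficient $\alpha_\emptyset$ affects neither sum, so we may choose it to make $\sum_{\Eb}\alpha_{\Eb}=0$. Unless $\alpha=0$, the normalised positive and negative parts of $\alpha$ are then equivalent effect densities, and the claim follows.

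Consequently the vector $\zeta(\lambda)$ with entries $\xi_{\Eb^k_+}(\lambda)-\xi_{\Eb^k_-}(\lambda)$ satisfies every affine equation that holds on $V$, and so lies in $R$. Let $w_i$ be the vertices of $R$. A triangulation of $R$ provides measurable convex weights $q_i$ with $\zeta(\lambda)=\sum_iq_i(\lambda)w_i$. For a preparation density $s$ with behaviour $z\in\conv V$, put $\nu_i(z)=\int q_i\,\mathrm d\mu_s$. Densities with the same behaviour are equivalent, so $\nu_i$ is well defined. It is nonnegative and respects convex combinations, and hence extends to an affine function that is nonnegative on $K$. The identities \eqref{decomp} hold on $\conv V$, and therefore on $\aff(V)$.

Conversely, given \eqref{decomp}, take $\Lambda=\{1,\dots,N\}$, $\mu_{\Sb_x}(i)=\nu_i(z_x)$ and $\xi_{\Eb^k_y}(i)=(1+yw_i^{(k)})/2$. This reproduces the statistics, and the distribution of a preparation density depends only on its behaviour. The probability of an effect density is an affine function of the behaviour, and its response at $i$ is the value of this function at $w_i$. For equivalent effect densities these functions agree on $V$, and hence at $w_i\in\aff(V)$.
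\end{proof}

Barycentric coordinates show that a model is noncontextual whenever $K$ is a simplex. However, a noncontextual $K$ need not fit inside any simplex in $B_m$. For example, let $w,w'$ be independent vertices of $B_3$. The parallelogram $\{(aw+bw')/2:|a|,|b|\le1\}$ has a decomposition with weights $(1\pm a)/4$ on $\pm w$ and $(1\pm b)/4$ on $\pm w'$. It has a third of the area of $B_3$, so a triangle containing it has at least two thirds, and cannot lie in $B_3$. Bounding the volume of simplices is therefore not enough.

\subsection{Bounding the volume of noncontextual models}

The following lemma is the main step of the proof. It places no restriction on the number $N$ of ontic states.

\begin{lemma}[Volume inequality]\label{lem:volume}
Let $K\subset\R^d$ be compact and convex with nonempty interior. Suppose that \eqref{decomp} holds on $\R^d$, with $|w_i|\le\rho$ and with affine functions $\nu_i$ that are nonnegative on $K$. Then
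\begin{equation}\label{ballbound}
\vol K\le\frac{\rho^d\,(d+1)^{(d+1)/2}}{d!\;d^{d/2}},
\end{equation}
with equality if and only if $K$ is a regular simplex inscribed in the sphere $|z|=\rho$.
\end{lemma}

\begin{proof}
We discard any $\nu_i$ that vanishes identically, so that all are positive on the interior of $K$. If two are proportional, we replace them by their sum, and their points by the corresponding convex combination. We may thus assume that no two are proportional.

Our first step is to lift the problem to a cone, as in \cite{ball}. Put $n=d+1$, $\omega=\rho/\sqrt d$ and $r=\omega\sqrt n$. The vectors $a_i=(\omega,w_i)\in\R^n$ satisfy $|a_i|\le r$. Define $\ell_i\in\R^n$ by $\ip{\ell_i}{(\omega,z)}=\nu_i(z)$. Since the vectors $(\omega,z)$ span $\R^n$, \eqref{decomp} gives
\begin{equation}\label{identity}
\sum_i a_i\ell_i^T=I .
\end{equation}
Consider the integral
\[
\mathcal I=\int_{\{y\,:\,\ip{\ell_i}{y}>0\ \forall i\}}\exp\Big(-\sum_i\ip{\ell_i}{y}\Big)\,\mathrm dy .
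\]
Its domain contains the points $y=t(\omega,z)$ with $t>0$ and $z$ in the interior of $K$. At these points the integrand is $e^{-t}$, and the parametrisation has Jacobian $\omega t^d$. Hence
\begin{equation}\label{lowerI}
\omega\,d!\,\vol K\le\mathcal I .
\end{equation}

Next we choose coordinates by Lewis's argument \cite{lewis}. The $\ell_i$ span $\R^n$ by \eqref{identity}, so the matrices $A$ with $\sum_i|A^T\ell_i|\le n$ form a compact set. Let $A$ maximise the determinant on this set. Then $\det A>0$, and we may write $A^T\ell_i=c_ib_i$ with $c_i>0$, $|b_i|=1$ and $\sum_ic_i=n$. By homogeneity, $A$ maximises $\log\det A-n\log\sum_i|A^T\ell_i|$. Differentiating along $A(I+sM)$ at $s=0$ gives $\tr M=\sum_ic_i\ip{b_i}{Mb_i}$ for every matrix $M$, that is,
\begin{equation}\label{isotropic}
\sum_ic_i\,b_ib_i^T=I .
\end{equation}
Substituting $Ay$ for $y$, we find
\begin{equation}\label{upperI}
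\mathcal I=\det A\int_{\{y\,:\,\ip{b_i}{y}>0\ \forall i\}}\exp\Big(-\sum_ic_i\ip{b_i}{y}\Big)\,\mathrm dy\ \le\ \det A .
\end{equation}
The last step is the Brascamp--Lieb inequality under the condition \eqref{isotropic}. As no two $b_i$ are parallel, it is strict unless $N=n$. Both facts are proved in Appendix \ref{app:bl}.

It remains to bound $\det A$. Multiplying \eqref{identity} on the right by $A$ gives
\begin{equation}\label{Aformula}
A=\sum_ic_i\,a_ib_i^T .
\end{equation}
Write $A=US$ with $U$ orthogonal and $S$ positive definite. Then $\tr S=\sum_ic_i\ip{a_i}{Ub_i}\le nr$, and the arithmetic--geometric mean inequality gives $\det A\le r^n$. With \eqref{lowerI} and \eqref{upperI} we obtain $\vol K\le r^n/(\omega\,d!)$, which is \eqref{ballbound}.

If equality holds, then $N=n$. By \eqref{decomp}, $K$ is contained in the simplex $\conv\{w_i\}$, whose volume is $|\det(a_1,\dots,a_n)|/(\omega\,d!)$. By Hadamard's inequality this is at most $r^n/(\omega\,d!)$, with equality only if the $a_i$ are orthogonal and of length $r$. Hence $K$ is this simplex, $|w_i|=\rho$, and $\ip{w_i}{w_j}=-\rho^2/d$ for $i\ne j$. These conditions describe an inscribed regular simplex. The same determinant shows that every such simplex attains \eqref{ballbound}.
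\end{proof}

We now consider a noncontextual model that encodes the bias. If $\vol K=0$ there is nothing to prove. Otherwise $\aff(V)=L$, and Lemma \ref{lem:decomp} provides a decomposition with $w_i\in B_m$. From the description of the vertices, Lemma \ref{lem:volume} applies with $d=m-1$, and with $\rho^2=m-1$ for odd $m$ or $\rho^2=m$ for even $m$. This proves part (i).

\subsection{The most expressive noncontextual models}

Let $m$ be odd, and suppose that a noncontextual model attains \eqref{volbound}. By Lemma \ref{lem:volume}, $K$ is a simplex with vertices $w_1,\dots,w_m\in B_m$ satisfying $|w_i|^2=m-1$ and $\ip{w_i}{w_j}=-1$ for $i\neq j$. Points of maximal norm in $B_m$ are vertices. The matrix $W$ with rows $w_i$ therefore has one zero in each row and entries $\pm1$ elsewhere, and it satisfies the two conditions in \eqref{core}.

The vectors $(1,w_i)$ form an orthogonal basis of $\R\oplus L$ and have squared length $m$. It follows that $W^TW=\sum_iw_iw_i^T=m\Pi$, whose diagonal entries are $m-1$. Each column of $W$ thus has exactly one zero, and we can reorder the rows to put the zeros on the diagonal. Hence $K$ is a conference simplex. Conversely, a conference simplex gives a noncontextual model by Lemma \ref{lem:decomp}, and attains the bound by Lemma \ref{lem:volume}. When $m$ is an odd prime power, Paley's matrix $W_{ab}=\chi(a-b)$, with $\chi$ the quadratic character of the field with $m$ elements, satisfies \eqref{core} \cite{paley}.

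For general $m$, let $q$ be the largest prime not exceeding $m$. By \cite{bhp}, $m-q=O(m^{0.525})$. Take the $q$ rows of Paley's matrix of order $q$, padded with zeros, together with the points $e_j-e_1$ for $q<j\le m$, where the $e_j$ are the standard basis vectors. Let $K\subset B_m$ be their convex hull.

Deleting the first coordinate maps $L$ onto $\R^{m-1}$ and divides volumes by $\sqrt m$. The same observation for $q$ tasks shows that the first $q$ points are mapped to a simplex of volume $q^{(q-1)/2}/(q-1)!$ in $\R^{q-1}$. Each further point is mapped to a new coordinate unit vector. Hence $K$ is a simplex, which gives a noncontextual model, and
\[
\vol K=\frac{\sqrt m\;q^{(q-1)/2}}{(m-1)!}=\frac{m^{m/2}}{(m-1)!}\,e^{-O((m-q)\log m)} .
\]
The last factor is $e^{-o(m)}$. The local central limit theorem gives $p_m\sim\sqrt{6/(\pi m)}$, so $\vol B_m$ is of order $2^m$. Stirling's formula and part (i) now give \eqref{fraction}, which completes part (ii).

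\subsection{The optimal inner polytope}

For part (iii) we use the following inequality, which again does not assume the bias.

\begin{lemma}[Trace inequality]\label{lem:trace}
Suppose that a model has a decomposition as in Lemma \ref{lem:decomp}, and that $K\supseteq a+T(B_m)$, with $a\in L$ and $T:L\to L$ linear. Then $\tr T\le\max_i\|\Pi w_i\|_\infty$.
\end{lemma}

\begin{proof}
For $z\in L$ write $\nu_i(a+Tz)=\alpha_i+\ip{f_i}{z}$ with $f_i\in L$. This is nonnegative on $B_m$, so $\alpha_i\ge0$ and $|\ip{f_i}{z}|\le\alpha_i\|z\|_\infty$ for all $z\in L$. From \eqref{decomp} we have $\sum_i\alpha_i=1$ and $Tz=\sum_i\ip{f_i}{z}w_i$. Applying $\Pi$ and taking the trace,
\[
\tr T=\sum_i\ip{f_i}{\Pi w_i}\le\sum_i\alpha_i\|\Pi w_i\|_\infty .\qedhere
\]
\end{proof}

If a noncontextual model encodes the bias, then $\Pi w_i=w_i\in B_m$ and so $\tr T\le1$. Since multiplication by $\eta$ has trace $\eta(m-1)$ on $L$, this proves part (iii).

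We turn to part (iv). Let $G$ be the group $\{\pm I\}$ or the transitive permutation group. It acts orthogonally on $L$ and preserves $B_m$ and $K$. It fixes no nonzero vector of $L$, so $\sum_{g\in G}g=0$ on $L$. Averaging an interior point of $K$ over $G$ shows that $0$ is an interior point. The sets
\[
F=\{f\in L:\ip fz\ge-1\ \text{for all } z\in K\},\qquad \mathcal C=\conv\{wf^T: w\in B_m,\ f\in F\}
\]
are therefore compact. Suppose that the identity of $L$ is a convex combination $\sum_i\beta_iw_if_i^T$ in $\mathcal C$. Then the points $gw_i$ and the functions
\[
\nu_{i,g}(z)=\frac{\beta_i}{|G|}\big(1+\ip{gf_i}{z}\big)
\]
satisfy the conditions of Lemma \ref{lem:decomp}, and the model is noncontextual.

For a contextual model we can thus separate the identity strictly from $\mathcal C$. Since $0\in\mathcal C$, there is a linear map $T$ on $L$ with $\tr T>1$ and $\ip f{Tw}\le1$ for all $f\in F$ and $w\in B_m$. Replacing $w$ by $-w$ and using the bipolar theorem, we find $T(B_m)\subseteq K$. After shrinking $T$ slightly we still have $\tr T>1$, and $T(B_m)$ lies in the interior of $K$, which is contained in $\conv V$. This proves the first statement of (iv).

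If $G$ contains all permutations, we replace $T$ by the average of $gTg^{-1}$. This has the same trace and still maps $B_m$ into the interior of $K$. It commutes with all permutations, and so equals $\eta I$ on $L$ with $\eta=\tr T/(m-1)$. This completes the proof of Theorem \ref{thm:main}.

As a check, consider the family in \cite{kim}, for which $K$ is the convex hull of the permutations of $\pm v(1,-\frac12,-\frac12)$. It contains $V_\eta$ exactly when $\eta\le3v/4$. Part (iv) gives contextuality exactly for $v>2/3$, in agreement with that work.

\section{Learning zero-sum games}\label{sec:learning}

In this section we ask how closely noncontextual models can approximate a data distribution. We write $u_x=\E[Y|x]$ for the true behaviour, where $Y\in\{\pm1\}^m$ is the label vector, and we assume that $u_x\in B_m$.

\subsection{Rock, paper, scissors}

In the three-player game of \cite[Section 5]{bowles}, six deterministic strategies have the vertices of $B_3$ as their true behaviours. Suppose that a model encoding the bias predicts every winning probability for these strategies to within $\delta<1/4$. The convex hull $K'$ of its six predictions satisfies $B_3\subseteq K'+2\delta B_3$. Comparing support functions gives $V_{1-2\delta}\subseteq K'$, so the model is contextual by Theorem \ref{thm:main}(iii). On the other hand, the model $z_x=u_x/2$ is noncontextual by (iv), and its error is at most $1/4$ for every strategy. The smallest worst-case error of a noncontextual model that encodes the bias is therefore exactly $1/4$.

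\subsection{A game with many players}

For many tasks the limitation is also visible in the average error. We consider the accuracy of the sampled labels and the log loss per task,
\begin{align*}
\mathcal A&=\frac1m\sum_k\E\,\mathcal P^k(Y^{(k)}|x)=\frac12+\frac{\E\ip{z_x}{u_x}}{2m},\\
\mathcal L&=-\frac1m\sum_k\E\log\mathcal P^k(Y^{(k)}|x)=\log2-\frac1m\sum_k\E\log\big(1+Y^{(k)}z_x^{(k)}\big).
\end{align*}
Expectations are over the data distribution, and $z_x$ is assumed measurable in $x$. A coin toss has $\mathcal A=1/2$ and $\mathcal L=\log2$. We call the data \emph{fair} if the distribution of $u_x$ is invariant under permutations of the tasks.

A simple example is the \emph{median game}. Each player draws a uniformly random number from $[0,1]$, and $x$ is the list of these numbers. Players above the median receive $+1$ and players below it receive $-1$. If $m$ is odd, the payoff of the middle player is a fair coin toss. Here $u_x$ is a uniformly random vertex of $B_m$. The contextual model $z_x=u_x$ has $\mathcal A\ge1-\frac1{2m}$ and $\mathcal L\le\frac{\log2}m$.

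\begin{theorem}[Optimal performance of noncontextual models]\label{thm:learning}
Let $\sigma^2=(m-1)/(m-\sum_{j=1}^m1/j)$, so that $\sigma\to1$ as $m\to\infty$. On fair zero-sum data, every noncontextual model, whether or not it encodes the bias, satisfies
\[
\mathcal A\le\frac12+\sigma\sqrt{\frac{\log(m+1)}{2m}},\qquad
\mathcal L\ge\log2-(1+o(1))\sqrt{\frac{\log m}{m}},
\]
where the $o(1)$ term depends only on $m$. For the median game, each bound is attained up to a factor $1+o(1)$ in its second term by a noncontextual model that encodes the bias.
\end{theorem}

Both quantities concern the distribution that the model samples from. A user who estimates $z_x$ from many queries and then rounds it has built a different model, which may be contextual.

\subsection{Bounding the performance of noncontextual models}

The idea is that several independent ontic states still carry little information about the input. We combine the sampling step of Maurey's empirical method \cite{pisier} with the maximal-determinant argument for Auerbach bases. We also use an inequality of Barber \cite[Theorem 4]{barber}. It states that if $u\in[-1,1]^m$ has exchangeable entries, then
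\begin{equation}\label{barber}
\E\,e^{\ip{a}{\Pi u}}\le e^{\sigma^2|a|^2/2}\qquad\text{for all }a\in\R^m .
\end{equation}

\begin{lemma}[Correlation inequality]\label{lem:corr}
For a noncontextual model on fair zero-sum data, any integer $n\ge1$ and any $t>0$,
\[
\E\ip{z_x}{u_x}\le\frac1t\log\binom{m+n}{n}+\frac{\sigma^2t}{2}\Big[\Big(1-\frac1n\Big)\E|z_x|^2+\frac mn\Big].
\]
\end{lemma}

\begin{proof}
Take a decomposition from Lemma \ref{lem:decomp}. For $z\in K$, let $\pi_z$ be the distribution of $n$ independent indices $\mathbf i=(i_1,\dots,i_n)$, each drawn with probabilities $\nu_i(z)$. The entries of $\pi_z$ are polynomials in $z$ of degree at most $n$. The vectors $\pi_z$ therefore span a space of dimension $r\le\binom{m+n}n$.

Choose $z_1,\dots,z_r\in K$ to maximise the absolute determinant of $\pi_{z_1},\dots,\pi_{z_r}$ in this space. By Cramer's rule, every $\pi_z$ is a combination of these vectors with coefficients in $[-1,1]$. Hence $\pi_z\le rQ$ entrywise, where $Q=\frac1r\sum_j\pi_{z_j}$ is a probability distribution that does not depend on $z$.

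Put $\bar w=\frac1n\sum_jw_{i_j}$ and $\Psi(\mathbf i,u)=t\ip{\bar w}{u}-\sigma^2t^2|\bar w|^2/2$. By Jensen's inequality, the domination by $Q$, and \eqref{barber},
\[
\E_x\E_{\mathbf i\sim\pi_{z_x}}\Psi(\mathbf i,u_x)\le\log\Big(r\,\E_{\mathbf i\sim Q}\E_x\,e^{\Psi(\mathbf i,u_x)}\Big)\le\log r .
\]
Under $\pi_z$, the points $w_{i_j}$ are independent with mean $z$ and squared norm at most $m$. Thus $\bar w$ has mean $z$, and $|\bar w|^2$ has mean at most $(1-1/n)|z|^2+m/n$. Substituting these on the left proves the lemma.
\end{proof}

Taking $n=1$ and optimising over $t$ gives $\E\ip{z_x}{u_x}\le\sigma\sqrt{2m\log(m+1)}$, which is the bound on $\mathcal A$. For the loss we use $\log(1+s)\le s-s^2/4$ on $[-1,1]$, and take $t=1/(2\sigma^2)$. This gives
\[
m(\log2-\mathcal L)\le\E\ip{z_x}{u_x}-\tfrac14\E|z_x|^2\le2\sigma^2\log\binom{m+n}n+\frac m{4n}.
\]
Choose $n=\lceil\frac12\sqrt{m/\log m}\,\rceil$. Then $\log\binom{m+n}n\le n\log\frac{e(m+n)}n=(\frac12+o(1))\,n\log m$, so each term on the right is at most $(\frac12+o(1))\sqrt{m\log m}$. This proves the bound on $\mathcal L$. Models that attain the two bounds are constructed in Appendix \ref{app:models}.

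\section{Contextuality beyond the zero-sum bias}\label{sec:beyond}

\subsection{Models that do not encode the bias}

Our methods also show how much of the restriction is caused by the bias. For $m=3$, the first statement below shows that the threshold $2/3$ of \cite{bowles} holds without it, and is optimal in that setting. The effect of the bias is precisely to lower $2/3$ to $1/2$.

\begin{proposition}[Limits without the bias]
Consider any model with $m\ge3$ binary tasks.
\begin{enumerate}[(i)]
\item If $\conv V$ contains $V_\eta$ with $\eta>2/m$, then the model is contextual. The constant $2/m$ is optimal.
\item If the model is noncontextual, then $K$ has $m$-dimensional volume at most $(m+1)^{(m+1)/2}/m!$. This can be attained if and only if there is a Hadamard matrix of order $m+1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Every $w\in[-1,1]^m$ satisfies $\|\Pi w\|_\infty\le2(m-1)/m$, so Lemma \ref{lem:trace} gives the first claim. For optimality, take $K=\conv(V_{2/m}\cup\{\one\})$, whose affine hull is $\R^m$, and let $\bar z$ be the mean of the entries of $z$. Give the point $\one$ the weight $\bar z$, and the points $\pm(2e_k-\one)$ the weights
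\[
\frac{1-\bar z}{2m}\pm\frac{z^{(k)}-\bar z}{4}.
\]
These weights are nonnegative on $V_{2/m}$ and at $\one$, and they satisfy \eqref{decomp}.

The bound in (ii) is Lemma \ref{lem:volume} with $d=\rho^2=m$. Equality holds exactly when $K$ is a simplex with vertices $w_i\in\{\pm1\}^m$ for which the vectors $(1,w_i)$ are orthogonal. These vectors are the rows of a Hadamard matrix whose first column has been normalised.
\end{proof}

\subsection{Larger label sets and other conserved quantities}

Several scenarios proposed in \cite[Section 9]{bowles} have larger finite label sets or other linear biases. In this setting we take a behaviour to be the list of all probabilities $\mathcal P^k(y|x)$. The behaviours that satisfy the chosen linear equations form a polytope $B$, of dimension $d\ge1$ say. Let $\Delta(B)$ be the largest volume of a $d$-dimensional simplex in $B$.

\begin{proposition}[General linear biases]
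The supremum of $\vol K$ over noncontextual models with behaviours in $B$ lies between $\Delta(B)$ and $e^{(d+1)/2}\Delta(B)$.
\end{proposition}

\begin{proof}
The proof of Lemma \ref{lem:decomp} applies with $\zeta(\lambda)$ the list of all responses $\xi_{\Eb^k_y}(\lambda)$, and with the cube replaced by a product of probability simplices. Simplices are therefore noncontextual, which gives the lower bound.

For the upper bound we may assume $\vol K>0$, so that there is a decomposition with $w_i\in B$. Identify $\aff(B)$ with $\R^d$, and follow the proof of Lemma \ref{lem:volume} up to \eqref{Aformula}, with any admissible $\rho$. For a set $S$ of $n=d+1$ indices, let $a_S$ and $b_S$ be the matrices with the corresponding columns, and let $c_S=\prod_{i\in S}c_i$. We have $|\det a_S|\le\omega\,d!\,\Delta(B)$ and $\sum_Sc_S\le n^n/n!\le e^n$. The Cauchy--Binet formula applied to \eqref{isotropic} gives $\sum_Sc_S(\det b_S)^2=1$. Applying it to \eqref{Aformula} and using the Cauchy--Schwarz inequality,
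\[
\det A=\sum_Sc_S\det a_S\det b_S\le\omega\,d!\,\Delta(B)\,e^{n/2}.
\]
The claim follows from \eqref{lowerI} and \eqref{upperI}.
\end{proof}

Thus, for every linear bias, the best value of $(\vol K)^{1/d}$ is within a factor $e$ of what can be achieved by mixing $d+1$ fixed behaviours.

\section{Outlook}\label{sec:outlook}

A noncontextual model may use arbitrarily many ontic states, but our results show that it gains little from them. Mixtures of $m$ fixed behaviours already achieve the largest volume when $m$ is an odd prime power, and the best performance on the median game to leading order. These are statements about expressivity and do not imply a computational advantage. Definition \ref{def:nc} refers only to predictions, and a classical program can be contextual in this sense.

Some questions remain. We have not found the exact maximal volume for even $m$, or for odd $m$ when there is no conference matrix of order $m+1$, and we do not know whether simplices are optimal in these cases. It would also be interesting to replace the ontic distributions by quantum states that respect the same operational equivalences. The corresponding limits would locate quantum theory between noncontextual models and unrestricted ones.

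\appendix

\section{The integral inequality and its equality case}\label{app:bl}

Here we prove the special case of the Brascamp--Lieb inequality used in \eqref{upperI}. The statement is known \cite{ball,barthe}, and the proof is Barthe's transport argument.

Let $b_1,\dots,b_N\in\R^n$ be pairwise nonparallel unit vectors, and let $c_i>0$ satisfy \eqref{isotropic}. Let $\Gamma$ be the open convex cone on which all $\ip{b_i}y$ are positive. We show that
\[
\int_\Gamma\exp\Big(-\sum_ic_i\ip{b_i}y\Big)\,\mathrm dy\le1,
\]
with equality only if $N=n$.

Define a smooth increasing bijection $\varphi:(0,\infty)\to\R$ by $1-e^{-t}=\int_{-\infty}^{\varphi(t)}e^{-\pi s^2}\mathrm ds$, so that $e^{-t}=\varphi'(t)e^{-\pi\varphi(t)^2}$. Write $\varphi_i$ and $\varphi_i'$ for the values of $\varphi$ and $\varphi'$ at $\ip{b_i}y$, and put $\Phi(y)=\sum_ic_i\varphi_ib_i$. The derivative $\mathrm D\Phi=\sum_ic_i\varphi_i'b_ib_i^T$ is positive definite, so $\Phi$ is injective on $\Gamma$.

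For a set $S$ of $n$ indices, put $\beta_S=(\det b_S)^2\prod_{i\in S}c_i$, where $b_S$ is the matrix with columns $b_i$, $i\in S$. The Cauchy--Binet formula reads
\[
\det\Big(\sum_ic_it_ib_ib_i^T\Big)=\sum_S\beta_S\prod_{i\in S}t_i .
\]
Evaluating this and its partial derivatives at $t_1=\dots=t_N=1$ gives $\sum_S\beta_S=1$ and $\sum_{S\ni i}\beta_S=c_i$. The weighted arithmetic--geometric mean inequality therefore yields
\begin{equation}\label{amgm}
\det\mathrm D\Phi\ge\prod_i(\varphi_i')^{c_i}.
\end{equation}
By the Cauchy--Schwarz inequality and \eqref{isotropic}, we also have $|\Phi|^2=\sum_ic_i\varphi_i\ip{b_i}\Phi\le(\sum_ic_i\varphi_i^2)^{1/2}|\Phi|$. Combining these estimates,
\[
\exp\Big(-\sum_ic_i\ip{b_i}y\Big)=e^{-\pi\sum_ic_i\varphi_i^2}\prod_i(\varphi_i')^{c_i}\le e^{-\pi|\Phi|^2}\det\mathrm D\Phi .
\]
The integral of the right side over $\Gamma$ is at most $\int_{\R^n}e^{-\pi|v|^2}\mathrm dv=1$.

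Suppose that equality holds. Then $\Gamma$ is nonempty and, by continuity, \eqref{amgm} is an equality throughout $\Gamma$. At each point, the products $\prod_{i\in S}\varphi_i'$ thus agree for all $S$ that index a basis. If $N>n$, take such an $S$ and some $j\notin S$. The vector $b_j$ can be exchanged for some $b_i$ with $i\in S$ to give another basis, so $\varphi'(\ip{b_i}y)=\varphi'(\ip{b_j}y)$ on $\Gamma$. Differentiating in a direction orthogonal to $b_j$ but not to $b_i$ gives $\varphi''(\ip{b_i}y)=0$. Since $\Gamma$ is a cone, $\varphi''$ vanishes on all of $(0,\infty)$. This is impossible, because $\varphi(t)\to-\infty$ as $t\to0$. Hence $N=n$.

\section{Optimal noncontextual models for the median game}\label{app:models}

Here we prove the last statement of Theorem \ref{thm:learning}. Fix $0<\varepsilon<1/4$ and let $m\to\infty$. For the accuracy we take $\gamma=1-\varepsilon$ and $n=1$. For the loss we take $\gamma=(1-\varepsilon)/2$ and $n=\lceil\sqrt m\rceil$. In both cases put $\tau=\sqrt{2\gamma m\log m}$.

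Draw $g_1,\dots,g_{m-1}$ independently and uniformly from $\{\pm1\}^m$. Call a vertex $u$ of $B_m$ \emph{good} if $\ip{g_i}u\ge\tau$ for at least $n$ indices $i$. For fixed $u$, each inner product is a sum of $m$ or $m-1$ independent signs. The binomial tail is asymptotic to the Gaussian tail at $o(m^{1/6})$ standard deviations \cite[Section VII.6]{feller}, so each index succeeds with probability $m^{-\gamma+o(1)}$. The number of successes is binomial, and its mean divided by $n$ tends to infinity. By Chebyshev's inequality, $u$ is good with probability $1-o(1)$.

Each of the following therefore holds with probability $1-o(1)$.
\begin{enumerate}[(a)]
\item A fraction $1-o(1)$ of the vertices are good, by Markov's inequality.
\item The mean of the entries of every $g_i$ lies in $[-\varepsilon,\varepsilon]$, by Hoeffding's inequality and a union bound.
\item The matrix with columns $g_i$ has operator norm $O(\sqrt m)$, by \cite[Theorem 4.4.5]{vershynin}.
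\end{enumerate}
Fix vectors with these three properties. Choose a basis $w_1,\dots,w_{m-1}$ of $L$ with $|w_i-(1-2\varepsilon)\Pi g_i|\le1/m$. By (b), $\|w_i\|_\infty\le(1-2\varepsilon)(1+\varepsilon)+1/m\le1-\varepsilon$ for large $m$.

We now define the model. If $u_x$ is good, let $z_x$ be the average of $w_i$ over the first $n$ successful indices. Otherwise let $z_x=0$. Finally, choose any $m$ vertices of $B_m$, and overwrite the predictions for their inputs with $0,w_1,\dots,w_{m-1}$ respectively. These inputs have exponentially small probability. The set $K$ is now the simplex $\conv\{0,w_1,\dots,w_{m-1}\}\subset(1-\varepsilon)B_m$, so the model is noncontextual and encodes the bias.

For a good vertex that was not overwritten, we have $\ip{z_x}{u_x}\ge(1-2\varepsilon)\tau-m^{-1/2}$, and $|z_x|^2=O(m/n)$ by (c). Hence
\[
\E\ip{z_x}{u_x}\ge(1-2\varepsilon-o(1))\,\tau,\qquad \E|z_x|^2=O(m/n).
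\]
The first choice of parameters gives
\[
\mathcal A\ge\frac12+(1-2\varepsilon-o(1))\sqrt{\frac{(1-\varepsilon)\log m}{2m}} .
\]
For the second choice we use $\log(1+s)\ge s/(1+s)\ge s-s^2/\varepsilon$, which holds for $s\ge-1+\varepsilon$. It gives
\[
m(\log2-\mathcal L)\ge(1-2\varepsilon-o(1))\sqrt{(1-\varepsilon)\,m\log m}-O(\sqrt m/\varepsilon).
\]
Since $\varepsilon$ can be taken arbitrarily small, both leading constants in Theorem \ref{thm:learning} are optimal.

\end{document}
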